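\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks[4]

\begin{document}

\title{\LARGE \bf A Short Stability Proof for Distributed Real-Time Linear MPC with Relaxed Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Jiang, Fedorov\'a, Schwan, Oravec, and Jones for cooperative Model Predictive Control (MPC) with a fixed number of solver iterations per sampling time. The setting is theirs: linear dynamics, positive definite weights, polyhedral constraints softened by relaxed recentered barriers, a quadratic terminal cost satisfying a Lyapunov inequality, exactly solved subproblems, and a suitably rescaled initial guess. We recover their iteration bound unchanged and obtain global exponential stability. The solver is analyzed through one orthogonality relation, and the value function through the discriminant of one scalar quadratic. For a natural choice of the solver parameters, the proof also yields a closed-form stabilizing number of iterations that is independent of the prediction horizon.
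\end{abstract}

\section{Introduction}
\label{sec:introduction}

A model predictive controller with a hard deadline has to stop its solver early, so its stability depends on how many iterations fit into one sampling period. Jiang, Fedorov\'a, Schwan, Oravec, and Jones~\cite{source} recently gave a sufficient number of iterations for networks of linear systems. They soften the constraints with relaxed recentered logarithmic barrier (RRLB) functions~\cite{Feller} and use the Augmented Lagrangian based Alternating Direction Inexact Newton (ALADIN) method~\cite{Houska2016} as the solver. Their main result~\cite[Theorem~3]{source} continues the work on quadratic costs in~\cite{Jiang2019,Fedorova2023}.

In this line of work, the nominal decrease of the value function $V$ is compared with the increase caused by the solver error. The comparison is brief, and we retain it. Most of the effort goes into the estimates that enter it. To bound the solver error, \cite{source} imports a descent inequality from~\cite{Houska2017}, solves the coordination step explicitly, estimates its primal and dual parts separately in operator norms, and expands the input error into four terms. To bound the effect of this error on $V$, it eliminates the dynamics and differentiates the optimal input sequence by the implicit function theorem. The last step leaves two constants unspecified.

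This paper replaces these steps by two elementary arguments.
\begin{enumerate}[leftmargin=15pt]
\item From a feasible iterate, the primal-dual errors before and after an ALADIN step have norms $\|r+g\|$ and $\|r-g\|$, where $r$ and $g$ are the scaled errors in the local solution and in its gradient. The contraction and the bound on the input error both follow from this.
\item Adding a multiple of a trajectory of the terminal controller to an optimal trajectory bounds $V$ by a scalar quadratic. Since $V\ge0$, its discriminant is nonpositive. Hence $\sqrt V$ is $1$-Lipschitz in the norm of the terminal cost.
\end{enumerate}
No external convergence result and no sensitivity theory is needed. The tools are first-order optimality conditions, Taylor's formula, and linear algebra.

Both arguments have precedents. The first amounts to viewing ALADIN with a fixed scaling as Peaceman--Rachford splitting~\cite{Lions}, and the resulting factor is the known contraction factor of a reflected proximal map; see Giselsson and Boyd~\cite{Giselsson}. Lipschitz continuity of $\sqrt V$ is assumed in~\cite{Zanelli} and is proved for input-constrained linear-quadratic MPC, with a horizon-dependent weight, in~\cite[Lemma~3]{LiaoMcPherson}. Closest to our estimate is~\cite[Remark~7]{Schiller}, where a stabilizing feedback gives a local, horizon-independent bound for nonlinear systems with quadratic costs. The discriminant argument is the classical proof of Glaeser's inequality~\cite{Glaeser}. Here it gives a global bound for the nonquadratic barrier cost. Our contribution is to combine these ideas into a short proof of the full theorem, with explicit constants.

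Section~\ref{sec:prelim} recalls the MPC problem and states the solver estimate. Section~\ref{sec:main} states the value function estimate and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:example} shows by an example why the first solver iteration needs care, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:solver}--\ref{app:main} contain the entire proof of the main result.

\textit{Notations:} We write $\|x\|$ for the Euclidean norm and $\|x\|_W^2=x^\top Wx$ for symmetric $W\succ0$. The symbols $\mathrm{col}(\cdot)$ and $\mathrm{diag}(\cdot)$ denote stacked vectors and block-diagonal matrices.

\section{Preliminaries}
\label{sec:prelim}

We first describe the optimal control problem and then the solver, mostly in the notation of~\cite{source}.

\subsection{Relaxed Barrier Based MPC}

For the system $x_{k+1}=Ax_k+Bu_k$ and a horizon $N\ge1$, let
\begin{equation}
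\label{eq:mpc}
\begin{aligned}
V(x_0):=\min_{x,u}\;\;&\|x_N\|_P^2+\sum_{k=0}^{N-1}L(x_k,u_k)\\
\text{s.t.}\;\;&Ax_k+Bu_k-x_{k+1}=0,\quad 0\le k<N.
\end{aligned}
\end{equation}
Stars denote the optimal trajectory. The stage cost is
\[
L(x,u)=l(x,u)+\xi\,\widetilde b_{\mathrm x}(x)+\xi\,\widetilde b_{\mathrm u}(u),
\]
with $l(x,u)=\|x\|_Q^2+\|u\|_R^2$, $Q,R,P\succ0$, and $\xi>0$. The state constraint $G^{\mathrm x}x\le d^{\mathrm x}$, where $d^{\mathrm x}>0$, enters through
\[
\widetilde b_{\mathrm x}(x)=\sum_j w_j^{\mathrm x}\left(b_\delta([d^{\mathrm x}-G^{\mathrm x}x]_j)+\ln [d^{\mathrm x}]_j\right),\quad w^{\mathrm x}_j\ge0,
\]
and $\widetilde b_{\mathrm u}$ is defined likewise. Here $b_\delta(z)=-\ln z$ for $z>\delta>0$, and $b_\delta$ is continued to $z\le\delta$ by its second-order Taylor polynomial at $\delta$. As in~\cite{Feller,source}, the weights and $\delta$ are chosen to recenter the barriers.

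\begin{Assumption}
\label{ass:center}
$L(0,0)=0$ and $\nabla L(0,0)=0$.
\end{Assumption}

Put $\widetilde Q=Q+\frac{\xi}{2\delta^2}(G^{\mathrm x})^\top\mathrm{diag}(w^{\mathrm x})G^{\mathrm x}$, define $\widetilde R$ analogously, and let $\widetilde l(x,u)=\|x\|_{\widetilde Q}^2+\|u\|_{\widetilde R}^2$. Since $0<b_\delta''\le\delta^{-2}$, we have $\nabla^2l\preceq\nabla^2L\preceq\nabla^2\widetilde l$. By Taylor's formula,
\begin{equation}
\label{eq:taylor}
l(z')\le L(z+z')-L(z)-\nabla L(z)^\top z'\le\widetilde l(z')
\end{equation}
for all state-input pairs $z,z'$. Taking $z=0$ gives $l\le L\le\widetilde l$.

\subsection{ALADIN for Strongly Convex Programs}

Algorithm~\ref{alg:aladin} addresses the problem
\begin{equation}
\label{eq:nlp}
\min_y\; f(y)\quad\text{s.t.}\quad Dy=e\;\mid\lambda,
\end{equation}
where the multiplier enters the Lagrangian as $\lambda^\top(Dy-e)$. If $f$ is separable and $H$ is block diagonal, Step~1 splits into independent problems. The analysis does not use this structure. As in the analysis of~\cite{source}, both steps are solved exactly.

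\begin{algorithm}[htbp]
\caption{ALADIN with a fixed scaling $H\succ0$.}
\label{alg:aladin}
Given $(\bar y^1,\lambda^1)$, repeat for $\ell=1,2,\ldots$:
\begin{enumerate}[leftmargin=14pt]
\item Let $y^\ell$ minimize $f(y)+(\lambda^\ell)^\top Dy+\frac12\|y-\bar y^\ell\|_H^2$.
\item Let $\bar y^{\ell+1}$ minimize $\frac12\|\bar y-2y^\ell+\bar y^\ell\|_H^2$ subject to $D\bar y=e$, with multiplier $\Delta\lambda$. Set $\lambda^{\ell+1}=\lambda^\ell+\Delta\lambda$.
\end{enumerate}
\end{algorithm}

\begin{Assumption}
\label{ass:nlp}
The matrix $D$ has full row rank, $f$ is twice continuously differentiable, and $\underline mH\preceq\nabla^2f\preceq\overline mH$ for some $0<\underline m\le\overline m$.
\end{Assumption}

Problem~\eqref{eq:nlp} then has a unique primal-dual solution $(y^\star,\lambda^\star)$. With $\Sigma=DH^{-1}D^\top$, define
\[
\Omega^\ell=\|\bar y^\ell-y^\star\|_H^2+\|\lambda^\ell-\lambda^\star\|_\Sigma^2 .
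\]
We call $\kappa\in(0,1)$ a \emph{rate} if every run of Algorithm~\ref{alg:aladin} satisfies
\begin{equation}
\label{eq:rate}
\Omega^{\ell+1}\le\kappa\,\Omega^\ell\quad\text{whenever }D\bar y^\ell=e.
\end{equation}
The feasibility condition is automatic for $\ell\ge2$. It is omitted in~\cite[Theorem~1]{source}, but Section~\ref{sec:example} shows that the inequality can then fail at $\ell=1$. Including it only enlarges the set of constants $\kappa$ to which our results apply.

\begin{Theorem}
\label{thm:solver}
Let Assumption~\ref{ass:nlp} hold.
\begin{enumerate}[leftmargin=16pt]
\item[a)] Every $\kappa\in(0,1)$ with $\kappa\ge\kappa_0$ is a rate, where
\[
\kappa_0:=\max_{\underline m\le s\le\overline m}\left(\frac{1-s}{1+s}\right)^2<1.
\]
\item[b)] For every rate $\kappa$, every initial pair, feasible or not, and every $\ell\ge1$, we have $\Omega^\ell\le2\kappa^{\ell-1}\Omega^1$ and
\begin{equation}
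\label{eq:error}
\|y^\ell-y^\star\|_H^2\le(1+\kappa)\kappa^{\ell-1}\Omega^1 .
\end{equation}
\end{enumerate}
\end{Theorem}

Appendix~\ref{app:solver} proves both parts directly from the optimality conditions of the two steps.

\section{Stability of the Real-Time Scheme}
\label{sec:main}

This section applies Theorem~\ref{thm:solver} to Problem~\eqref{eq:mpc}. For the networks of~\cite{source}, the matrices $B,Q,R,P$ are block diagonal, with one block per subsystem. We work with the aggregate system throughout.

\subsection{Terminal Cost and Value Function}

\begin{Assumption}
\label{ass:terminal}
There is a gain $K$ such that, with $A_K=A+BK$,
\begin{equation}
\label{eq:terminal}
\|A_Kx\|_P^2+\widetilde l(x,Kx)\le\|x\|_P^2\quad\text{for all }x.
\end{equation}
\end{Assumption}

The controller of~\cite{source} uses a separable terminal cost, designed after~\cite{Conte}, that satisfies the local conditions of~\cite[Proposition~2]{source}. Summing those conditions over the subsystems gives~\eqref{eq:terminal}. We need no other property of the design and no separate controllability assumption.

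Fix $p$ with $P\preceq pQ$. Since~\eqref{eq:terminal} implies $P\succeq Q$, we have $p\ge1$.

\begin{Lemma}
\label{lem:value}
Let Assumptions~\ref{ass:center} and~\ref{ass:terminal} hold. For all states $x_0$ and $v$,
\begin{align}
V(x_1^\star)&\le V(x_0)-\|x_0\|_Q^2,\label{eq:descent}\\
\big|\sqrt{V(x_0+v)}-\sqrt{V(x_0)}\big|&\le\|v\|_P,\label{eq:lipschitz}\\
\|x_0\|_Q^2\le V(x_0)&\le p\|x_0\|_Q^2.\label{eq:sandwich}
\end{align}
Moreover, with $\eta_1=2p$ and $\eta_2=p$, every state $x_0^+$ satisfies
\begin{multline}
\label{eq:eta}
|V(x_0^+)-V(x_1^\star)|\le\eta_1\|x_0\|_Q\|x_0^+-x_1^\star\|_Q\\
+\eta_2\|x_0^+-x_1^\star\|_Q^2 .
\end{multline}
\end{Lemma}

See Appendix~\ref{app:value} for the proof. The lemma contains both Theorem~2 and Lemma~1 of~\cite{source}.

\subsection{Real-Time Controller}

Problem~\eqref{eq:mpc} has the form~\eqref{eq:nlp}, with $f$ its objective and $y=\mathrm{col}(u_0,x_1,u_1,\ldots,x_N)$. Let
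\[
H_0=\mathrm{diag}(R,Q,R,\ldots,Q,R,P),
\]
and fix $c\ge1$ with $\widetilde Q\preceq cQ$ and $\widetilde R\preceq cR$. Then
\begin{equation}
\label{eq:hessian}
2H_0\preceq\nabla^2f\preceq2cH_0\quad\text{for every }x_0.
\end{equation}
The columns of $D$ belonging to $x_1,\ldots,x_N$ form a block-triangular matrix with diagonal blocks $-I$, so $D$ has full row rank. Thus Assumption~\ref{ass:nlp} holds with constants independent of $x_0$. Algorithm~\ref{alg:mpc} states the controller. The scaling in~\cite{source} is $H_0$, and we allow any fixed $H\succeq H_0$.

\begin{algorithm}[htbp]
\caption{Real-time controller of~\cite{source}.}
\label{alg:mpc}
Fix $H\succeq H_0$, $\alpha>0$, and an integer $\bar\ell\ge1$. At each time $t$:
\begin{enumerate}[leftmargin=14pt]
\item Set $x_0=x(t)$ and take any guess $(\bar y^1,\lambda^1)$, for instance the shifted iterates from time $t-1$.
\item If $\Gamma:=\|\bar y^1\|_H^2+\|\lambda^1\|_\Sigma^2$ exceeds $\alpha^2\|x_0\|_Q^2$, multiply the guess by $\alpha\|x_0\|_Q/\sqrt\Gamma$.
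\item Run $\bar\ell$ iterations of Algorithm~\ref{alg:aladin} on Problem~\eqref{eq:mpc}.
\item Apply the first block $u_0^{\bar\ell}$ of $y^{\bar\ell}$. The next state is $x(t+1)=x_0^+:=Ax_0+Bu_0^{\bar\ell}$.
\end{enumerate}
\end{algorithm}

\subsection{Closed-Loop Stability}

The rescaling parameter is subject to the same condition as in~\cite{source}.

\begin{Assumption}
\label{ass:alpha}
At every sampling time, the solution of~\eqref{eq:mpc} satisfies $\|y^\star\|_H^2+\|\lambda^\star\|_\Sigma^2\le\alpha^2\|x_0\|_Q^2$.
\end{Assumption}

\begin{Theorem}
\label{thm:main}
Let Assumptions~\ref{ass:center}, \ref{ass:terminal}, and~\ref{ass:alpha} hold, and let $\sigma>0$ satisfy $B^\top QB\preceq\sigma R$. Let $\kappa$ be any rate common to all $x_0$, and let $\eta_1,\eta_2>0$ be any constants for which~\eqref{eq:eta} holds at every step of Algorithm~\ref{alg:mpc}. Such constants exist by Theorem~\ref{thm:solver} and Lemma~\ref{lem:value}. If
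\begin{equation}
\label{eq:bound}
\bar\ell>\frac{2\log\left(2\eta_1\alpha\sqrt{\sigma(1+\kappa)/\kappa}+4\eta_2\alpha^2\sigma(1+\kappa)/\kappa\right)}{\log(1/\kappa)},
\end{equation}
then the closed loop is globally exponentially stable. That is, there is $\rho\in(0,1)$ such that
\[
\|x(t)\|_Q^2\le p\,\rho^{\,t}\,\|x(0)\|_Q^2
\]
for all $t\ge0$, all $x(0)$, and all choices of the guesses.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. For block-diagonal data, the condition on $\sigma$ reads $B_i^\top Q_iB_i\preceq\sigma R_i$ for each subsystem $i$, and~\eqref{eq:bound} is exactly the bound of~\cite[Theorem~3]{source}. The theorem allows any valid $\kappa,\eta_1,\eta_2$, including values sharper than ours. Inserting our values gives the following consequence, proved in Appendix~\ref{app:explicit}.

\begin{Corollary}
\label{cor:explicit}
Let Assumptions~\ref{ass:center} and~\ref{ass:terminal} hold, let $c,p,\sigma$ be as above, and choose $H=H_0$ and $\alpha^2=5c^2p$. Then Assumption~\ref{ass:alpha} holds, and Algorithm~\ref{alg:mpc} is globally exponentially stabilizing for every horizon $N$ whenever
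\[
\bar\ell>c\,\ln\left(p+400\,c^2p^2\sigma\right).
\]
\end{Corollary}

For a network, $c$, $p$, and $\sigma$ can be computed as maxima of local generalized eigenvalues. The bound is only sufficient, and it is large for small $\delta$ because $c$ grows like $\delta^{-2}$.

\begin{Remark}
\label{rem:weights}
The controller in~\cite{source} is introduced and analyzed as an instance of Algorithm~\ref{alg:aladin}, and we have followed that description. Its printed listing, however, uses $H=H_0$ and omits the factor $\frac12$ in Step~1 of Algorithm~\ref{alg:aladin} while keeping it in Step~2. Theorem~\ref{thm:main} also holds for this variant, with $\kappa=(c^2+1)/(c+1)^2$ or with any $\kappa\in(0,1)$ such that $\Omega^{\ell+1}\le\kappa\Omega^\ell$ for all $\ell\ge1$. See Appendix~\ref{app:weights}.
\end{Remark}

\section{Illustrative Example}
\label{sec:example}

Consider~\eqref{eq:nlp} with $f(y)=\frac72y^2$, $D=H=1$, and $e=0$, so that $y^\star=\lambda^\star=0$. From $(\bar y^1,\lambda^1)=(1,-1)$, Algorithm~\ref{alg:aladin} produces $y^1=\frac14$ and $(\bar y^2,\lambda^2)=(0,-\frac32)$. Hence
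\[
\Omega^2=\tfrac94>2=\Omega^1 .
\]
From then on, $\bar y^\ell=0$ and $\lambda^{\ell+1}=\frac34\lambda^\ell$, so $\Omega^\ell$ contracts by exactly $\kappa_0=\frac9{16}$.

The feasibility condition in~\eqref{eq:rate} therefore cannot be dropped. The earlier contraction result~\cite[Theorem~1]{Jiang2019} likewise starts at the second iteration. A shifted and rescaled guess is generally infeasible, which is why~\eqref{eq:error} is proved for arbitrary initial pairs. The bound~\eqref{eq:bound} needs no additional iteration on this account.

\section{Conclusion}
\label{sec:conclusion}

For linear RRLB-based MPC with the terminal cost and rescaling of~\cite{source} and exact subproblem solutions, the stabilizing iteration bound follows from an orthogonality relation and a discriminant inequality. Both give explicit constants. The result concerns stability only, since the relaxed barriers permit transient constraint violations.

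\appendices

\section{Proof of Theorem~\ref{thm:solver}}
\label{app:solver}

Passing to the variable $H^{1/2}y$, we may assume $H=I$. Put
\begin{align*}
a^\ell&=\bar y^\ell-y^\star, & \nu^\ell&=D^\top(\lambda^\ell-\lambda^\star),\\
r^\ell&=y^\ell-y^\star, & g^\ell&=\nabla f(y^\ell)-\nabla f(y^\star),
\end{align*}
so that $\Omega^\ell=\|a^\ell\|^2+\|\nu^\ell\|^2$. Since $\nabla f(y^\star)+D^\top\lambda^\star=0$, the optimality conditions of Steps~1 and~2 read
\begin{align}
a^\ell-\nu^\ell&=r^\ell+g^\ell,\label{eq:step1}\\
a^{\ell+1}+\nu^{\ell+1}&=2r^\ell-(a^\ell-\nu^\ell)=r^\ell-g^\ell.\label{eq:step2}
\end{align}
We always have $a^{\ell+1}\in\ker D$, so $a^{\ell+1}\perp\nu^{\ell+1}$. If $D\bar y^\ell=e$, then also $a^\ell\perp\nu^\ell$, and therefore
\begin{equation}
\label{eq:key}
\Omega^\ell=\|r^\ell+g^\ell\|^2,\qquad\Omega^{\ell+1}=\|r^\ell-g^\ell\|^2 .
\end{equation}

a) We have $g^\ell=Sr^\ell$, where $S=\int_0^1\nabla^2f(y^\star+\tau r^\ell)\,\mathrm d\tau$ is symmetric with eigenvalues in $[\underline m,\overline m]$. Hence $(I-S)^2\preceq\kappa_0(I+S)^2$, and~\eqref{eq:key} gives $\Omega^{\ell+1}\le\kappa_0\Omega^\ell$.

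b) If $\bar y^1$ is feasible, then $\Omega^\ell\le\kappa^{\ell-1}\Omega^1$, and~\eqref{eq:key} and the parallelogram law give
\[
2\|r^\ell\|^2\le\Omega^\ell+\Omega^{\ell+1}\le(1+\kappa)\kappa^{\ell-1}\Omega^1 .
\]
In general, write $a^1-\nu^1=a'-\nu'$ with $a'\in\ker D$ and $\nu'\in\operatorname{range}D^\top$. Then $(a',\nu')$ corresponds to a feasible initial pair, for which $\Omega^1$ is replaced by $\|a^1-\nu^1\|^2\le2\Omega^1$. This pair gives the same $y^1$, because~\eqref{eq:step1} characterizes the unique minimizer in Step~1. It also gives the same next primal-dual pair, because the two terms on the left of~\eqref{eq:step2} are the components of $r^1-g^1$ in $\ker D$ and $\operatorname{range}D^\top$, and $D^\top$ is injective. The two runs thus agree after initialization, and the feasible case yields both claims.\hfill$\square$

\section{Proof of Lemma~\ref{lem:value}}
\label{app:value}

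Inequality~\eqref{eq:descent} is the usual shift argument~\cite{Mayne}. By~\eqref{eq:terminal} and $L\le\widetilde l$, the inputs $u_1^\star,\ldots,u_{N-1}^\star,Kx_N^\star$ applied from $x_1^\star$ cost at most $V(x_0)-L(x_0,u_0^\star)\le V(x_0)-\|x_0\|_Q^2$.

For~\eqref{eq:lipschitz}, put $v_k=A_K^kv$. Summing~\eqref{eq:terminal} along this sequence gives
\[
\|v_N\|_P^2+\sum_{k=0}^{N-1}\widetilde l(v_k,Kv_k)\le\|v\|_P^2 .
\]
For each $s\in\mathbb R$, the states $x_k^\star+sv_k$ and inputs $u_k^\star+sKv_k$ form a trajectory starting at $x_0+sv$. Bounding its stage costs by~\eqref{eq:taylor} and expanding its terminal cost, we obtain
\[
0\le V(x_0+sv)\le V(x_0)+2hs+\|v\|_P^2\,s^2
\]
for a number $h$ independent of $s$. The quadratic on the right is nonnegative on $\mathbb R$, so $h^2\le V(x_0)\|v\|_P^2$. Setting $s=1$ yields
\[
V(x_0+v)\le\big(\sqrt{V(x_0)}+\|v\|_P\big)^2 .
\]
Exchanging $x_0$ and $x_0+v$ proves~\eqref{eq:lipschitz}.

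The lower bound in~\eqref{eq:sandwich} follows from $L\ge l$, and the upper bound from~\eqref{eq:lipschitz} and $V(0)=0$. Finally, \eqref{eq:lipschitz} at $x_1^\star$ with $v=x_0^+-x_1^\star$ gives
\[
|V(x_0^+)-V(x_1^\star)|\le\|v\|_P\big(2\sqrt{V(x_1^\star)}+\|v\|_P\big).
\]
Since $V(x_1^\star)\le V(x_0)\le p\|x_0\|_Q^2$ and $\|v\|_P^2\le p\|v\|_Q^2$, this implies~\eqref{eq:eta}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $\theta=2\alpha\sqrt{\sigma(1+\kappa)/\kappa}$ and $\beta=(\eta_1\theta+\eta_2\theta^2)\kappa^{\bar\ell/2}$. Condition~\eqref{eq:bound} says precisely that $\beta<1$.

The rescaling, Assumption~\ref{ass:alpha}, and the triangle inequality give $\Omega^1\le4\alpha^2\|x_0\|_Q^2$. Using $B^\top QB\preceq\sigma R$, $H\succeq H_0$, and~\eqref{eq:error}, we get
\begin{align*}
\|x_0^+-x_1^\star\|_Q^2&\le\sigma\|u_0^{\bar\ell}-u_0^\star\|_R^2\\
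&\le\sigma\|y^{\bar\ell}-y^\star\|_H^2\le\theta^2\kappa^{\bar\ell}\|x_0\|_Q^2 .
\end{align*}
Insert this into~\eqref{eq:eta} and use $\kappa^{\bar\ell}\le\kappa^{\bar\ell/2}$. With~\eqref{eq:descent} and~\eqref{eq:sandwich},
\begin{align*}
V(x_0^+)&\le V(x_1^\star)+\beta\|x_0\|_Q^2\\
&\le V(x_0)-(1-\beta)\|x_0\|_Q^2\le\rho\,V(x_0),
\end{align*}
where $\rho=1-(1-\beta)/p\in(0,1)$. Iterating and applying~\eqref{eq:sandwich} once more proves the theorem.\hfill$\square$

\section{Proof of Corollary~\ref{cor:explicit}}
\label{app:explicit}

Since $L\ge l$, we have $\|y^\star\|_H^2\le V(x_0)\le p\|x_0\|_Q^2$. As $L$ is a function of $x$ plus a function of $u$, Assumption~\ref{ass:center} gives $\nabla f(0)=0$ for every $x_0$. Thus~\eqref{eq:hessian} yields
\[
\|\lambda^\star\|_\Sigma=\|\nabla f(y^\star)\|_{H^{-1}}\le2c\|y^\star\|_H .
\]
Assumption~\ref{ass:alpha} follows, because $(1+4c^2)p\le5c^2p$.

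By~\eqref{eq:hessian} and Theorem~\ref{thm:solver}a), $\kappa=\big(\frac{2c-1}{2c+1}\big)^2$ is a rate. It satisfies $\kappa\ge\frac19$ and $\ln(1/\kappa)\ge2/c$. Hence $\theta^2\le40\alpha^2\sigma=200c^2p\sigma$. With $\eta_1=2p$ and $\eta_2=p$,
\[
\eta_1\theta+\eta_2\theta^2\le p(1+2\theta^2)\le p+400c^2p^2\sigma .
\]
The last number exceeds $1$, so the stated condition implies~\eqref{eq:bound}.\hfill$\square$

\section{Proof of Remark~\ref{rem:weights}}
\label{app:weights}

Appendix~\ref{app:main} uses the solver only through~\eqref{eq:error}, so it suffices to verify that estimate for the variant. We keep the coordinates and notation of Appendix~\ref{app:solver}, drop the index $\ell$, and mark the next iterate by $+$.

Step~2 still gives $2r=a^++\nu^++a-\nu$, whence $\|r\|^2\le\Omega+\Omega^+$ as in~\cite{source}. This proves~\eqref{eq:error} if $\Omega$ contracts by $\kappa$ at every step.

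Now let $\kappa=(c^2+1)/(c+1)^2$. Then $\kappa=(1+\kappa_1)/2$ with $\kappa_1=\big(\frac{c-1}{c+1}\big)^2$. With $\mu=\nu/2$ and $z=a-\mu$, the two optimality conditions become
\[
z=r+g/2,\qquad a^++(2\mu^+-\mu)=r-g/2 .
\]
By~\eqref{eq:hessian}, $g/2=Sr$ for a symmetric $S$ with $I\preceq S\preceq cI$. Hence $\|r\|\le\|z\|/2$ and $\|r-g/2\|^2\le\kappa_1\|z\|^2$. Since $a^+$ is orthogonal to $\mu$ and $\mu^+$, the quantity $E=\|z\|^2+\|\mu\|^2$ obeys
\begin{align*}
E^+&=\|a^+\|^2+2\|\mu^+\|^2\\
&\le\|a^+\|^2+\|2\mu^+-\mu\|^2+\|\mu\|^2\le\kappa_1\|z\|^2+\|\mu\|^2 .
\end{align*}
For $\ell=1$ this gives $E^+\le E\le2\kappa E$. For $\ell\ge2$, we have $a\perp\mu$, so $\|\mu\|\le\|z\|$ and $E^+\le\kappa E$. Finally, $E^1\le2\|a^1\|^2+3\|\mu^1\|^2\le2\Omega^1$. Therefore $\|r^\ell\|^2\le E^\ell/4\le\kappa^{\ell-1}\Omega^1$ for all $\ell\ge1$, which implies~\eqref{eq:error}.\hfill$\square$

\end{document}
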